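\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\MN}{\mathcal{MN}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
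\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\nub}{\bar{\boldsymbol\nu}}
\newcommand{\bgam}{\boldsymbol\gamma}
\newcommand{\bGam}{\boldsymbol\Gamma}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ch}{\hat{\mathcal C}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Selective Validity\\ for Clustering Under Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test that compares two clusters must account for the fact that the data chose them. Chen and Gao recently gave exact tests of this kind for Gaussian data with an \emph{arbitrary unknown covariance matrix}. Their main theorem says that, under the null, the polar factor of the centered tested observations is uniformly distributed and independent of the nuisance statistics. The standard proofs of this fact compute a Jacobian or rely on Haar measure. We give a proof that needs neither. It evaluates one inner product of two independent random matrices in two ways, and it proves the uniqueness of the uniform distribution instead of assuming it. The only result it quotes is the Cram\'er--Wold theorem. The same argument, applied to the within-cluster subspace, replaces the longest proof behind the tests, namely that Hotelling's $T^2$ is independent of the rest of the polar factor. We deduce the exactness of both selective $p$-values and of their Monte Carlo versions under the original assumptions.
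\end{abstract}

\section{Introduction}
\label{sec:intro}

A clustering algorithm returns groups that look different even when all observations come from one population. A two-sample test applied to these groups therefore rejects far too often. Conditional selective inference corrects this by comparing the observed data only with data sets that would have produced the same groups \citep{Fithian2014,Gao2024}. The comparison requires a reference distribution that is free of unknown parameters.

\citet{ChenGao2026} found such a distribution for the model
\begin{equation}
\label{eq:model}
\bX \sim \MN_{n\times p}(\bmu,\bI_n,\bSig),
\end{equation}
in which the rows $\bX_i\sim\N_p(\bmu_i,\bSig)$ are independent and both $\bmu$ and $\bSig\succ0$ are unknown. For two clusters $\Ch_1$ and $\Ch_2$, they test
\begin{equation}
\label{eq:null}
H_0':\ \bmu_i=\bmu_{i'}\quad\text{for all } i,i'\in\Ch_1\cup\Ch_2 .
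\end{equation}
They write the centered tested rows as $\bQ\bH$, where $\bH$ is positive definite and $\bQ$ is a \emph{frame}, that is, a matrix with orthonormal columns. Their Theorem~3.1 states that under \eqref{eq:null} the frame $\bQ$ is uniformly distributed and independent of everything else needed to rebuild $\bX$. It is easy to see that rotations leave the conditional distribution of $\bQ$ unchanged. The work lies in showing that only one distribution has this property.

The case of a single feature shows how we do this. Let $\bq$ and $\bq'$ be independent random unit vectors, each with an orthogonally invariant distribution, and let $\mathbf a$ be a fixed unit vector. If we hold $\bq'$ fixed, then $\bq^\top\bq'$ is distributed as $\bq^\top\mathbf a$. If we hold $\bq$ fixed, it is distributed as $\mathbf a^\top\bq'$. So $\bq$ and $\bq'$ have the same one-dimensional projections, and hence the same distribution.

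Our main observation is that one symmetric matrix extends this to any number of features. For independent invariant frames $\bQ,\bQ'$ and a fixed matrix $\bA$ with columns in the same space, put $\bS=(\bA^\top\bA)^{1/2}$. Then
\begin{equation}
\label{eq:swap}
\langle\bQ,\bA\rangle\ \eqd\ \langle\bQ,\bQ'\bS\rangle\ =\ \langle\bQ\bS,\bQ'\rangle\ \eqd\ \langle\bA,\bQ'\rangle ,
\end{equation}
because $\bA$, $\bQ\bS$, and $\bQ'\bS$ have the same Gram matrix and so differ only by orthogonal maps. The theorem follows from \eqref{eq:swap} in a few lines; Appendix~\ref{app:main} contains the whole proof.

In addition to the theorem, we reprove the validity statements that Chen and Gao build on it. Their one-dimensional test needs a second independence result, which they obtain from a separate argument about a product group. We show that it is the same result again, for a frame in a space of one dimension less.

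\subsection{Related work}
\label{sec:related}

Selective tests after clustering were given by \citet{Gao2024} and \citet{ChenWitten2023} for a known covariance, and by \citet{YunBarber2023} for an unknown multiple of the identity. The tests studied here, and their guarantees, are due to \citet{ChenGao2026}. In the absence of selection, the rotation tests of \citet{Langsrud2005} remove an unknown covariance by the same kind of conditioning. The Monte Carlo construction in Section~\ref{sec:mc} and its proof are those of \citet{BesagClifford1989}; see \citet{Howes2023} for a review.

As Chen and Gao point out, the distribution of the polar factor is classical. One line of proofs calculates the Jacobian of the polar decomposition \citep{James1954,Herz1955,Muirhead1982,Chikuse2003}. A second uses invariance together with Haar measure on the orthogonal group \citep{Dawid1977,Eaton1983,Eaton1989,FangZhang1990}. The second is the simplest earlier proof that we know and the closest to ours. It is the one in \citet{ChenGao2026}, and it also appears in other recent work \citep[Appendix~A.1]{Pournaderi2026}. We keep its first step, the invariance of the data. We also take from this literature the fact that the distribution of $\langle\bQ,\bA\rangle$ depends only on $\bA^\top\bA$.

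Comparing two invariant measures by integrating against their product in both orders is an old idea. It gives the usual proof that Haar measure is unique. \citet{Christensen1970} used it without any group, through a limit over shrinking balls \citep[see][Chapter~3]{Mattila1995}. Identity \eqref{eq:swap} is an instance of this idea in which the integrand depends only on a bilinear form and no limit is taken. We have not seen it used for this theorem, although the case $p=1$ may well be folklore.

Finally, the splitting of a frame in Section~\ref{sec:hotelling} is a case of the bi-Stiefel decomposition, which goes back to \citet{Herz1955}. It has been proved with matrix Bessel functions and with polar integration formulas; see \citet[Section~3.2]{Rosler2007} and \citet[Lemma~5]{OlafssonRubin2008}. \citet{EatonMuirhead2008} obtain a related splitting of a Haar orthogonal matrix from the subgroup that fixes a vector, a device we also use. What we add here is that the statistic on which Chen and Gao condition is equivalent to two of the bi-Stiefel coordinates. We prove the case we need.

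\subsection{Notation and organization}
\label{sec:notation}

We write $\langle\bA,\bA'\rangle=\tr(\bA^\top\bA')$, $\dir(\bv)=\bv/\|\bv\|_2$, and $\eqd$ for equality in distribution. For a subspace $\cL\subseteq\R^n$ of dimension at least $p$, let $\cV(\cL)$ be the set of $n\times p$ frames with columns in $\cL$, and let $\cO(\cL)$ be the set of $n\times n$ orthogonal matrices that fix every vector of $\cL^\perp$. A random frame $\bQ\in\cV(\cL)$ is \emph{invariant} if $\bO\bQ\eqd\bQ$ for each fixed $\bO\in\cO(\cL)$. The \emph{uniform distribution} on $\cV(\cL)$ is the distribution of an invariant frame. Proposition~\ref{prop:two} shows that this is unambiguous. In particular, it agrees with normalized surface measure, which is invariant.

We use the theorem of \citet{CramerWold1936}: if random elements $Y,Y'$ of a finite-dimensional Euclidean space satisfy $\langle Y,a\rangle\eqd\langle Y',a\rangle$ for every $a$ in that space, then $Y\eqd Y'$.

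Section~\ref{sec:setup} recalls the tests and their existing proofs. Section~\ref{sec:results} states the main theorem and its consequences, Section~\ref{sec:mc} treats the Monte Carlo $p$-values, and Section~\ref{sec:discussion} compares the proofs. The appendices prove every statement.

\section{Testing two estimated clusters with the polar factor}
\label{sec:setup}

This section defines the two tests (Section~\ref{sec:tests}) and identifies the parts of their justification that we replace (Section~\ref{sec:existing}).

\subsection{The tests of Chen and Gao}
\label{sec:tests}

Fix disjoint nonempty sets $\Ch_1,\Ch_2\subseteq\{1,\dots,n\}$ of sizes $n_1,n_2$, and let $r=n_1+n_2$. As in \citet{ChenGao2026}, assume $r\ge p+2$; Theorem~\ref{thm:main} needs only $r\ge p+1$. Selection is described by a Borel set $\cE\subseteq\R^{n\times p}$ with $\Prob(\bX\in\cE)>0$. The main example is the set of data matrices on which a deterministic algorithm returns $\Ch_1$ and $\Ch_2$ among its clusters. Another is the set on which $k$-means reaches them through a given sequence of assignments.

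Let $\cW$ be the $(r-1)$-dimensional space of vectors that vanish outside $\Ch_1\cup\Ch_2$ and sum to zero. It contains the contrast $\bnu$ with entries $\one\{i\in\Ch_1\}/n_1-\one\{i\in\Ch_2\}/n_2$. Put $\nub=\dir(\bnu)$ and $\cW_1=\cW\cap\bnu^\perp$. Let $\bP_0$, $\bP_1$, and $\bP_2$ be the orthogonal projections onto the span of $\bnu$, onto $\cW_1$, and onto $\cW^\perp$, and let $\bP=\bP_0+\bP_1$. The null \eqref{eq:null} says that the columns of $\bmu$ lie in $\cW^\perp$. Define
\begin{equation}
\label{eq:polar}
\bH=(\bX^\top\bP\bX)^{1/2},\qquad \bQ=\bP\bX\bH^{-1}\in\cV(\cW),\qquad \bN=(\bH,\bP_2\bX),
\end{equation}
so that $\bX=\bP_2\bX+\bQ\bH$. Since $\|\bnu\|_2^{-2}=n_1n_2/r$, Hotelling's two-sample statistic is
\begin{equation}
\label{eq:T2}
T^2=(r-2)\,\nub^\top\bX(\bX^\top\bP_1\bX)^{-1}\bX^\top\nub .
\end{equation}
The inverses in \eqref{eq:polar} and \eqref{eq:T2} exist almost surely, because $\bX$ has a density and $\det(\bX^\top\bP\bX)$ and $\det(\bX^\top\bP_1\bX)$ are nonzero polynomials in its entries. Likewise $\bX^\top\nub\ne\mathbf 0$ almost surely. Finally, let
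\begin{equation}
\label{eq:Gamma}
\bgam=\dir(\bQ^\top\nub),\qquad
\bGam=\big(\bgam,\ \dir(\bP_1\bQ\bgam),\ \bQ(\bI_p-\bgam\bgam^\top)\big).
\end{equation}
For observed data $\mathbf x\in\cE$, the two $p$-values are
\begin{align*}
p_{\mathrm{polar}}&=\Prob_{H_0'}\big(T^2(\bX)\ge T^2(\mathbf x)\ \big|\ \bX\in\cE,\ \bN(\bX)=\bN(\mathbf x)\big),\\
p_{\mathrm{polar,1d}}&=\Prob_{H_0'}\big(T^2(\bX)\ge T^2(\mathbf x)\ \big|\ \bX\in\cE,\ \bN(\bX)=\bN(\mathbf x),\ \bGam(\bX)=\bGam(\mathbf x)\big).
\end{align*}

\subsection{What the existing proofs require}
\label{sec:existing}

\citet{ChenGao2026} use Haar measure three times.
\begin{itemize}
\item \emph{For the polar factor} (their Appendix~A.1), they multiply the data by an independent Haar orthogonal matrix. This takes as known that such a matrix exists and that it carries every fixed frame to a uniform one.
\item \emph{For the distribution of $T^2$} (their Appendix~A.2), they represent $\bQ$ as part of a Haar matrix and use the distribution of its transpose.
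\item \emph{For the independence of $T^2$ and $\bGam$} (their Appendix~B.4), they describe the possible values of $\bGam$ by a system of identities and prove a converse. They then show that a product of two orthogonal groups acts transitively on the solutions, and they average over that product.
\end{itemize}
In what follows, no random orthogonal matrix is needed for any of these steps.

\section{Null distributions from two independent frames}
\label{sec:results}

Section~\ref{sec:polar} gives the main theorem. Section~\ref{sec:hotelling} reuses its argument to separate $T^2$ from the rest of $\bQ$, and Section~\ref{sec:selective} conditions on the selection.

\subsection{The polar factor}
\label{sec:polar}

\begin{proposition}[Invariance determines the distribution of a frame]
\label{prop:two}
Any two invariant random frames in $\cV(\cL)$ have the same distribution. Consequently, if a random frame $\bQ\in\cV(\cL)$ and a random element $Z$ satisfy $(\bO\bQ,Z)\eqd(\bQ,Z)$ for every $\bO\in\cO(\cL)$, then $\bQ$ is uniform on $\cV(\cL)$ and independent of $Z$.
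\end{proposition}

The first claim is \eqref{eq:swap}. The second holds because conditioning on $Z$ preserves invariance, and so cannot change the distribution of $\bQ$. Taking $\cL=\cW$ and $Z=\bN$ gives the main theorem.

\begin{theorem}[\citealp{ChenGao2026}, Theorem~3.1]
\label{thm:main}
Suppose that \eqref{eq:model} and \eqref{eq:null} hold. Then the frame $\bQ$ in \eqref{eq:polar} is uniform on $\cV(\cW)$, and $\bQ$ and $(\bH,\bP_2\bX)$ are independent.
\end{theorem}

Both proofs are in Appendix~\ref{app:main}.

\subsection{Hotelling's $T^2$ and the rest of the polar factor}
\label{sec:hotelling}

The three components of $\bGam$ constrain one another, which makes their joint distribution awkward to study directly. The constraints disappear if we take one more polar factor, that of the within-cluster part $\bP_1\bQ$. Define
\begin{equation}
\label{eq:U}
\bb=\bQ^\top\nub,\qquad u=\|\bb\|_2^2=\|\bP_0\bQ\|_F^2,\qquad \bU=\bP_1\bQ\,(\bI_p-\bb\bb^\top)^{-1/2}.
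\end{equation}

\begin{proposition}[Independent coordinates of the polar factor]
\label{prop:coords}
Suppose that \eqref{eq:model} holds.
\begin{enumerate}
\item[(a)] Almost surely, $0<u<1$, $\bU\in\cV(\cW_1)$, $T^2=(r-2)\,u/(1-u)$, and
\begin{align}
\bQ&=\big(\sqrt u\,\nub+\sqrt{1-u}\,\bU\bgam\big)\bgam^\top+\bU(\bI_p-\bgam\bgam^\top),\label{eq:split}\\
\bGam&=\big(\bgam,\ \bU\bgam,\ \bU(\bI_p-\bgam\bgam^\top)\big).\label{eq:GammaU}
\end{align}
\item[(b)] Under \eqref{eq:null}, the four quantities $u$, $\bgam$, $\bU$, and $\bN$ are mutually independent, and $u\sim\mathrm{Beta}\big(\frac p2,\frac{r-1-p}2\big)$. In particular, $u$ is independent of $(\bGam,\bH,\bP_2\bX)$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:coords} gives the proof. In words, \eqref{eq:GammaU} says that $\bGam$ records a unit vector $\bgam$ and a frame $\bU$ in $\cW_1$, and nothing else. Proposition~\ref{prop:two} applies to $\bU$ just as it did to $\bQ$. This recovers the formula and null distribution of $T^2$ in Proposition~3.2 of \citet{ChenGao2026}, and the independence in their Proposition~3.4.

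\subsection{The selective $p$-values}
\label{sec:selective}

For $0<t<1$, let $\bQ_{\bGam}(t)$ be the right side of \eqref{eq:split} with $t$ in place of $u$. By \eqref{eq:GammaU} it depends only on $t$ and $\bGam$, and with $t=\cos^2\phi$ it is the path used by Chen and Gao. The values that reproduce the selection are
\[
\cS_{\bQ}=\{\bQ'\in\cV(\cW):\bP_2\bX+\bQ'\bH\in\cE\},\qquad
\cS_u=\{t\in(0,1):\bP_2\bX+\bQ_{\bGam}(t)\bH\in\cE\}.
\]

\begin{proposition}[Both $p$-values are exact; \citealp{ChenGao2026}, Propositions~3.3 and~3.4]
\label{prop:selective}
Suppose that \eqref{eq:model} and \eqref{eq:null} hold, and condition on $\bX\in\cE$. Given $\bN$, the frame $\bQ$ is uniform on $\cS_{\bQ}$. Given $(\bGam,\bN)$, the scalar $u$ has the $\mathrm{Beta}\big(\frac p2,\frac{r-1-p}2\big)$ distribution truncated to $\cS_u$. Moreover, for all $\alpha\in[0,1]$,
\[
\Prob(p_{\mathrm{polar}}\le\alpha\mid\bX\in\cE)=\Prob(p_{\mathrm{polar,1d}}\le\alpha\mid\bX\in\cE)=\alpha .
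\]
\end{proposition}

Appendix~\ref{app:selective} gives the proof. Each $p$-value is the upper tail of $u$ under the corresponding truncated distribution, which involves neither $\bmu$ nor $\bSig$. The increasing map $u\mapsto\frac{r-p-1}{p}\frac{u}{1-u}$ turns the truncated Beta distribution into a truncated $F_{p,\,r-p-1}$ distribution.

\section{Computing the $p$-values by Monte Carlo}
\label{sec:mc}

This section covers the $p$-values that are computed in practice. The arguments are standard, and we include them so that the account of validity is complete.

Let $(Y,Z)$ be $(\bQ,\bN)$ for the first test and $(u,(\bGam,\bN))$ for the second. Let $\rho$ be the distribution of $Y$ given $Z$ and $\bX\in\cE$, as found in Proposition~\ref{prop:selective}. Choose a Markov kernel $\mathcal K$ and an integer $M\ge1$. They may depend on $\Ch_1$, $\Ch_2$, $\cE$, and (measurably) on $Z$, but not otherwise on the data. Draw $J$ uniformly from $\{0,\dots,M\}$ and set $Y_J=Y$. From $Y_J$, make two conditionally independent runs of $\mathcal K$, one giving $Y_{J+1},\dots,Y_M$ and the other $Y_{J-1},\dots,Y_0$. With $u_j$ the value of $u$ at $Y_j$ and an independent $\xi\sim\mathrm{Uniform}(0,1)$, report
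\[
\hat p=\frac{\#\{j:u_j>u_J\}+\xi\,\#\{j:u_j=u_J\}}{M+1}.
\]

The kernels of Chen and Gao draw a scale from a fixed distribution and then take $L$ steps, each with a centered Gaussian angle $\omega$ of that scale. A \emph{Givens step} picks two vectors at random from a fixed orthonormal basis of $\cW$, rotates $\bQ$ by $\omega$ in their plane, and accepts if the result lies in $\cS_{\bQ}$. An \emph{angle step} adds $\omega$ to $\phi=\arccos\sqrt u$ and accepts by the Metropolis rule for the density of $\phi$ under $\rho$.

\begin{proposition}[The Monte Carlo $p$-values are exact; \citealp{ChenGao2026}, Sections~4.1 to~4.3]
\label{prop:mc}
Suppose that \eqref{eq:model} and \eqref{eq:null} hold. If $\mathcal K$ is reversible with respect to $\rho$, then $\hat p$ is $\mathrm{Uniform}(0,1)$ given $Z$ and $\bX\in\cE$. Both kernels above are reversible for every $L\ge1$.
\end{proposition}

Appendix~\ref{app:mc} gives the proof.

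\section{Discussion}
\label{sec:discussion}

We have proved the main theorem of \citet{ChenGao2026}, and the exactness of their two tests, from identity \eqref{eq:swap}. The conclusions are theirs or classical, and our contribution is the route, which Table~\ref{tab:compare} summarizes.

\begin{table}[ht]
\centering
\small
\caption{What each step uses, beyond the invariance of the data and linear algebra.}
\label{tab:compare}
\begin{tabular}{@{}p{0.24\textwidth}p{0.40\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & \citet{ChenGao2026} & This paper\\
\midrule
Uniqueness of the uniform distribution & Taken as known & Identity \eqref{eq:swap} and Cram\'er--Wold\\ \addlinespace
Theorem~\ref{thm:main} & Averaging over a Haar orthogonal matrix & Conditioning on an event\\ \addlinespace
Distribution of $u$ & A Haar matrix, its transpose, and a Gaussian vector & A Gaussian vector\\ \addlinespace
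Independence of $u$ and $\bGam$ & The range of $\bGam$, transitivity of a product group, and averaging over it & Proposition~\ref{prop:two} in $\cW_1$ and the same Gaussian vector\\
\bottomrule
\end{tabular}
\end{table}

Two comments delimit the gain. First, the averaging proof of Theorem~\ref{thm:main} is also short once Haar measure and its action on frames are granted. For that theorem, the saving is that a proof of similar length no longer needs these inputs. For the one-dimensional test, a whole separate argument is removed as well. Second, we used model \eqref{eq:model} only to know that $\bX$ has a density and that $\bO\bX\eqd\bX$ for $\bO\in\cO(\cW)$ under the null. The results therefore hold for every distribution with these two properties, as the theory of spherical matrix distributions would suggest \citep{Dawid1977,FangZhang1990}.

\appendix

\section{Proofs for Section~\ref{sec:results}}

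Appendix~\ref{app:main} proves the main theorem and uses nothing that comes after it. The other two subsections prove its consequences.

\subsection{Proofs of Proposition~\ref{prop:two} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
We work in the Euclidean space of $n\times p$ matrices with columns in $\cL$. If $\bA^\top\bA=\bA'^\top\bA'$, then $\|\bA\bv\|_2=\|\bA'\bv\|_2$ for all $\bv$, so $\bA\bv\mapsto\bA'\bv$ is a well-defined isometry between subspaces of $\cL$. It extends to some $\bO\in\cO(\cL)$. Hence every invariant frame $\bQ$ satisfies
\begin{equation}
\label{eq:gram}
\langle\bQ,\bA'\rangle=\langle\bO^\top\bQ,\bA\rangle\eqd\langle\bQ,\bA\rangle .
\end{equation}

Let $\bQ$ and $\bQ'$ be invariant frames, which we may take to be independent. Fix $\bA$ and put $\bS=(\bA^\top\bA)^{1/2}$. Both $\bQ\bS$ and $\bQ'\bS$ always have Gram matrix $\bS^2=\bA^\top\bA$. Therefore
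\[
\langle\bQ,\bA\rangle\ \eqd\ \langle\bQ,\bQ'\bS\rangle\ =\ \langle\bQ\bS,\bQ'\rangle\ \eqd\ \langle\bA,\bQ'\rangle .
\]
The first step is \eqref{eq:gram} for $\bQ$ given $\bQ'$, the second is the symmetry of $\bS$, and the third is \eqref{eq:gram} for $\bQ'$ given $\bQ$. By the Cram\'er--Wold theorem, $\bQ\eqd\bQ'$.

For the second claim, $\bQ$ is invariant both unconditionally and given any event $\{Z\in B\}$ of positive probability. These two distributions of $\bQ$ are therefore equal, which is independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bO\in\cO(\cW)$. The null gives $\bO\bmu=\bmu$, so $\bO\bX\sim\MN_{n\times p}(\bO\bmu,\bO\bO^\top,\bSig)$ has the distribution of $\bX$. Since $\bP\bO=\bO\bP$ and $\bP_2\bO=\bP_2$, replacing $\bX$ by $\bO\bX$ in \eqref{eq:polar} turns $(\bQ,\bN)$ into $(\bO\bQ,\bN)$. Thus $(\bO\bQ,\bN)\eqd(\bQ,\bN)$, and Proposition~\ref{prop:two} applies.
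\end{proof}

\subsection{Proof of Proposition~\ref{prop:coords}}
\label{app:coords}

\begin{proof}[Proof of (a)]
From $\bP\bX=\bQ\bH$ and $\bP_1=\bP-\nub\nub^\top$,
\[
\bX^\top\nub=\bH\bb,\qquad \bQ^\top\bP_1\bQ=\bI_p-\bb\bb^\top,\qquad \bX^\top\bP_1\bX=\bH(\bI_p-\bb\bb^\top)\bH .
\]
Almost surely the first quantity is nonzero and the last is positive definite, so $0<u<1$. The middle identity then gives $\bU^\top\bU=\bI_p$, so $\bU\in\cV(\cW_1)$. The matrix $\bI_p-\bb\bb^\top$ multiplies $\bb=\sqrt u\,\bgam$ by $1-u$ and fixes $\bb^\perp$. Hence
\[
T^2=(r-2)\,\bb^\top(\bI_p-\bb\bb^\top)^{-1}\bb=(r-2)\frac{u}{1-u},
\]
and $(\bI_p-\bb\bb^\top)^{1/2}=\sqrt{1-u}\,\bgam\bgam^\top+(\bI_p-\bgam\bgam^\top)$. Substituting this into
\[
\bQ=\bP_0\bQ+\bP_1\bQ=\nub\bb^\top+\bU(\bI_p-\bb\bb^\top)^{1/2}
\]
gives \eqref{eq:split}. Substituting \eqref{eq:split} into \eqref{eq:Gamma} gives \eqref{eq:GammaU}.
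\end{proof}

\begin{proof}[Proof of (b)]
By Theorem~\ref{thm:main}, $\bQ$ is invariant and $(\bb,\bU)$ is independent of $\bN$. Each $\bO\in\cO(\cW_1)\subseteq\cO(\cW)$ fixes $\nub$ and commutes with $\bP_1$, so replacing $\bQ$ by $\bO\bQ$ in \eqref{eq:U} turns $(\bU,\bb)$ into $(\bO\bU,\bb)$. By Proposition~\ref{prop:two} with $\cL=\cW_1$, the frame $\bU$ is independent of $\bb$.

To find the distribution of $\bb$, let $\bg$ be a standard Gaussian vector in $\cW$, independent of $\bQ$, and evaluate $\bQ^\top\dir(\bg)$ in two ways. Given $\bg$, we have $\dir(\bg)=\bO\nub$ for some $\bO\in\cO(\cW)$, so invariance gives the distribution of $\bb$. Given $\bQ$, complete its columns to an orthonormal basis of $\cW$; in this basis $\bg$ has independent standard normal coordinates. Thus
\[
\bb\ \eqd\ \bQ^\top\dir(\bg)\ \eqd\ \frac{\bz}{\sqrt{\|\bz\|_2^2+s}},
\qquad \bz\sim\N_p(\mathbf 0,\bI_p)\ \text{ and }\ s\sim\chi^2_{r-1-p}\ \text{ independent}.
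\]
The direction and length of $\bz$ are independent, by Proposition~\ref{prop:two} for frames with one column. So $\bgam=\dir(\bb)$ is independent of $u=\|\bb\|_2^2$, and $u\eqd\|\bz\|_2^2/(\|\bz\|_2^2+s)$ has the stated Beta distribution.

We have split off $\bN$, then $\bU$, and then $\bgam$, so the four quantities are mutually independent. By \eqref{eq:GammaU}, $\bGam$ is a function of $(\bgam,\bU)$, which gives the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:selective}}
\label{app:selective}

\begin{proof}
Let $(Y,Z,\cS)$ be either $(\bQ,\bN,\cS_{\bQ})$ or $(u,(\bGam,\bN),\cS_u)$, and let $\lambda$ be the distribution of $Y$. In both cases $\cS$ is determined by $Z$, the events $\{\bX\in\cE\}$ and $\{Y\in\cS\}$ agree almost surely, and $Y$ is independent of $Z$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:coords}). By Fubini's theorem, for every Borel set $B$,
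\[
\Prob(Y\in B,\ \bX\in\cE\mid Z)=\lambda(B\cap\cS).
\]
In particular $\Prob(\bX\in\cE\mid Z)=\lambda(\cS)$, which is therefore positive almost surely on $\{\bX\in\cE\}$. Dividing, the distribution of $Y$ given $Z$ and $\bX\in\cE$ is $\lambda(\,\cdot\cap\cS)/\lambda(\cS)$, as claimed.

Under $\lambda$, the statistic $u$ has a Beta distribution and so has no atoms, and truncation creates none. Since $T^2$ is strictly increasing in $u$, each $p$-value is the conditional upper tail probability of $u$ evaluated at $u$ itself. By the probability integral transform, it is uniform given $Z$ and $\bX\in\cE$. Averaging over $Z$ finishes the proof.
\end{proof}

\section{Proof for Section~\ref{sec:mc}}
\label{app:mc}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
Condition on $Z$ and $\bX\in\cE$, so that $\mathcal K$ and $M$ are fixed and $Y\sim\rho$.

\emph{Exactness.} Given $J=k$, the path $(Y_0,\dots,Y_M)$ has distribution
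\[
\rho(dy_k)\prod_{j=1}^{k}\mathcal K(y_j,dy_{j-1})\prod_{j=k}^{M-1}\mathcal K(y_j,dy_{j+1})
=\rho(dy_0)\prod_{j=0}^{M-1}\mathcal K(y_j,dy_{j+1}),
\]
by $k$ applications of $\rho(dy)\mathcal K(y,dy')=\rho(dy')\mathcal K(y',dy)$. The right side is free of $k$, so $J$ is uniform given the path. Fix the path, and consider a value that $c\ge1$ of the $u_j$ equal and $a$ of them exceed. With probability $c/(M+1)$ this value is $u_J$, and then $(M+1)\hat p$ is uniform on $(a,a+c)$. These intervals partition $(0,M+1)$ up to endpoints, so $\hat p$ is uniform on $(0,1)$.

\emph{Reversibility.} At a fixed scale, both steps have the following form. The target has a density $f$ with respect to a measure $m$. We draw an $m$-preserving bijection $G$ with $G^{-1}\eqd G$, independently of the current state $y$, and move to $Gy$ with probability $\min\{1,f(Gy)/f(y)\}$. For a Givens step, $m$ is uniform on $\cV(\cW)$, $f$ is proportional to the indicator of $\cS_{\bQ}$, and $G$ is the rotation. For an angle step, $m$ is Lebesgue measure on $\R$, $f$ is the density of $\phi$ under $\rho$, and $G$ is translation by $\omega$. Starting from the target, the probability of an accepted move from $B$ to $B'$ is
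\[
\E\int\one\{y\in B,\ Gy\in B'\}\min\{f(y),f(Gy)\}\,m(dy).
\]
Substituting $y=G^{-1}y'$ and using $G^{-1}\eqd G$ shows that this is symmetric in $B$ and $B'$. Rejected moves stay in place, so they are symmetric too. Each step is therefore reversible. So is its $L$th power, and so is the mixture of these powers over a scale drawn independently of the state.
\end{proof}

\end{document}
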